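\documentclass[12pt]{extarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\title{Chance, Gauss, or Moore-Penrose: A Trichotomy for Semialgebraic Problems on Turing Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

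\begin{abstract}
The pseudoinverses of a computable sequence of matrices need not form a computable sequence, and many other numerical problems fail in the same sense. We classify how severe this failure can be for all problems of fixed dimension that are specified by polynomial equations and inequalities with rational coefficients. The input domain may be restricted, and the solution sets need not be finite, closed, or convex. We prove that exactly one of three cases occurs. In the first, a randomized Turing machine solves the problem with arbitrarily small failure probability and eventually reports every failure. In the second, the oracles that solve all computable input sequences are exactly those of PA degree, as for Gaussian elimination. In the third, they are exactly those that compute the halting problem, as for the pseudoinverse. We describe the three cases geometrically and show that the third can be recognized from the specification. If all solution sets are convex, or all are finite, then randomness is unnecessary and all three cases can be recognized.
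\end{abstract}

\section{Introduction}

Many basic tasks of numerical mathematics cannot be performed with error control when the input is known only through approximations. Boche, Fono, and Kutyniok \cite{BFK} showed this for the pseudoinverse, the least squares problem, and the condition number. These maps are not even Banach-Mazur computable, that is, they send some computable sequence to a non-computable one. Related barriers are known for eigenvectors \cite{ZB,Ziegler}, for Gaussian elimination \cite{KP}, for optimizers \cite{LBK}, and for linear programming and basis pursuit \cite{BHV}.

The barriers are not equally high. Computing the pseudoinverse requires a test for equality with zero, whereas Gaussian elimination needs strictly less \cite{KP}. The theory of Weihrauch degrees measures such differences for individual problems and has found a great variety of them \cite{BGP}. General results mostly concern the border between computable and non-computable problems. For closed linear operators satisfying a mild effectivity condition, this border is boundedness \cite{PER}. For relations, computability relative to an oracle is described by continuity conditions \cite{BH,PZ}. These results do not say which levels of non-computability occur beyond the border.

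One aim of \cite{BFK} is a complete account of the breakdown of computability, including a test that can be applied to a given input domain. We pursue this aim for the whole class of problems to which the pseudoinverse belongs.

\subsection{Problem Statement}

A subset of a Euclidean space is called \emph{semialgebraic} here if it is a finite Boolean combination of sets $\{p>0\}$, where the polynomials $p$ have rational coefficients. By Tarski's theorem, real quantifiers and real algebraic constants may be used in its description as well. A \emph{semialgebraic problem} is a non-empty semialgebraic set $F\subset\R^d\times\R^m$. Its solution sets and its domain are
\[
F(x):=\{y:(x,y)\in F\}\qquad\text{and}\qquad X:=\{x:F(x)\neq\emptyset\}.
\]
The task is to find some $y\in F(x)$, given $x\in X$. After splitting complex numbers into real and imaginary parts, each of the following is an example, in any fixed dimension and on any semialgebraic set of inputs:
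\begin{enumerate}[label=\Roman*.]
\item the pseudoinverse $A\mapsto A^\dagger$ and the five related functions studied in \cite{BFK};
\item finding some minimizer of $\|Ay-b\|_2$, or some $G$ with $AGA=A$;
\item finding a singular value, QR, or pivoted LU decomposition;
\item finding a solution of a linear, semidefinite, or polynomial optimization problem.
\end{enumerate}
We ask what additional information a Turing machine needs in order to solve $F$ on every computable sequence of inputs, and how the answer can be read off from $F$.

\subsection{Contributions}

\begin{itemize}
\item Theorem \ref{thm:main} shows that every semialgebraic problem has one of three types. Either random bits suffice, or the required information is exactly a PA degree, or it is exactly the halting problem. In particular, on computable sequences no semialgebraic problem lies strictly between Gaussian elimination and the pseudoinverse. Every semialgebraic problem that is easier than Gaussian elimination can be solved by randomization.
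\item Theorem \ref{thm:geometry} identifies the type through iterated limits of solution sets. A problem is easier than the pseudoinverse if and only if its solution sets can be shrunk semialgebraically, without becoming empty, so that the problem is closed and locally bounded. This property is decidable.
\item Theorem \ref{thm:convex} treats convex and finite solution sets. Here the first type consists exactly of the Borel-Turing computable problems, and the type can be computed from the specification.
\end{itemize}

The types of the standard matrix problems, recorded in Corollary \ref{cor:matrices}, can also be obtained by the methods of \cite{ZB,KP}. What is new, to our knowledge, is that the three types exhaust all semialgebraic problems. The classification concerns oracles for input sequences, so it is coarser than Weihrauch equivalence, and it says nothing about running times. We do not determine the exact set of successful oracles within the first type. We also leave open whether the first two types can be distinguished algorithmically in general.

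Several ideas in the proofs come from earlier work. The iterated limits are related to Glaeser refinement, see \cite{FK}. The lower bounds adapt the case distinction by which Jockusch \cite{Jockusch} reduces the number of values of a diagonally non-computable function. The combination of the minimax theorem with small samples goes back to Alon and Kleitman \cite{AK}, and we use it in a form close to \cite{MY}. The criterion for the third type is a semialgebraic counterpart of results on inductively perfect maps \cite{Michael}. Its proof uses the standard description of closures by specializations \cite[Chapter 7]{BCR}.

\subsection{Outline}

Section \ref{sec:comp} fixes the computational notions. Section \ref{sec:results} states the classification and applies it to matrix computations. The proofs are collected in the Appendix.

\section{Digital Computations}\label{sec:comp}

\subsection{Computable Analysis}

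Distances are measured in the maximum norm. A \emph{representation} of $x\in\R^d$ is a sequence of rational vectors $(r_t)_{t\in\N}$ with $\|r_t-x\|\le2^{-t}$. A sequence $(x_n)_{n\in\N}$ is \emph{computable} if one Turing machine prints a representation of $x_n$ on input $n$. It is \emph{$Z$-computable} if the machine may also query the set $Z\subset\N$, which is called an \emph{oracle}.

\begin{definition}
Let $F$ be a problem with domain $X$.
\begin{itemize}
\item $F$ is \emph{Borel-Turing computable} if a Turing machine converts every representation of every $x\in X$, supplied on its input tape, into a representation of a point of $F(x)$.
\item An oracle $Z$ \emph{solves} $F$ if for every computable sequence $(x_n)$ in $X$ there is a $Z$-computable sequence $(y_n)$ with $y_n\in F(x_n)$ for all $n$.
\item $F$ is \emph{Banach-Mazur computable} if the empty oracle solves $F$.
\end{itemize}
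\end{definition}

\subsection{Oracles and Random Seeds}

An oracle has \emph{PA degree} if it computes a path through every infinite computable binary tree. The halting problem has PA degree. Some oracles of PA degree do not compute the halting problem, and the oracles of PA degree form a null set for the coin-tossing measure \cite{JS}. Let $(\varphi_a)_{a\in\N}$ be a standard list of the partial computable integer-valued functions. For each $M\ge2$, an oracle has PA degree if and only if it computes a function $h:\N\to\{1,\dots,M\}$ with $h(a)\ne\varphi_a(a)$ whenever $\varphi_a(a)$ is defined \cite{Jockusch}.

Almost every oracle is \emph{Martin-L\"of random}. Such an oracle belongs to only finitely many members of any uniformly effectively open sequence of sets with summable measures \cite{DH}. The next notion is a strong form of the Las Vegas computability of \cite{BGH}.

\begin{definition}
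A problem $F$ is \emph{Las Vegas solvable} if there is a Turing machine with the following behavior. Given a rational $\delta>0$, it computes a length $\ell$ and reads a seed from $\{0,1\}^\ell$. Given a representation of $x\in X$, it then either prints a representation of a point of $F(x)$, or raises a flag after finitely many steps and stops. For every representation, the flag is raised for at most a fraction $\delta$ of the seeds.
\end{definition}

Anything printed before a flag is void, and there is no bound on the time at which a flag may appear.

\section{Main Results}\label{sec:results}

We first state the trichotomy, then describe its cases geometrically, and finally turn to convex problems and matrices.

\subsection{The Three Types}

\begin{theorem}\label{thm:main}
Every semialgebraic problem $F$ has exactly one of the following types.
\begin{enumerate}[label=(\Alph*)]
\item $F$ is Las Vegas solvable, and every Martin-L\"of random oracle solves $F$.
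\item An oracle solves $F$ if and only if it has PA degree.
\item An oracle solves $F$ if and only if it computes the halting problem.
\end{enumerate}
For types (B) and (C), a single computable input sequence witnesses the necessity of the condition.
\end{theorem}

\begin{remark}
Randomness cannot be removed from (A). Consider the task of finding $y\in\R$ with $|ay-b|\ge|a|$, given $(a,b)\in\R^2$. At most one of the numbers $2,4,\dots,2^{\ell+1}$ violates this inequality, and a violation is detected in finite time. Thus the problem has type (A).

Now put $(a_n,b_n):=2^{-t}(1,v)/(1+|v|)$ if $\varphi_n(n)$ halts after exactly $t$ steps with value $v$, and $(a_n,b_n):=(0,0)$ if it never halts. This sequence is computable. From solutions $y_n$ one computes integers $j_n$ with $|y_n-j_n|<1$, and these satisfy $j_n\neq\varphi_n(n)$. Hence the problem is not Banach-Mazur computable.
\end{remark}

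\begin{remark}
The proofs relativize to any oracle. In the language of reverse mathematics \cite{Simpson}, consider the statement that every sequence in $X$ has a sequence of solutions. It holds in all $\omega$-models of $\mathsf{WWKL}_0$, or its $\omega$-models are exactly those of $\mathsf{WKL}_0$, or they are exactly those of $\mathsf{ACA}_0$.
\end{remark}

\subsection{Geometric Description of the Types}

Apply $s\mapsto s/(1+|s|)$ to every input and output coordinate. This semialgebraic homeomorphism and its inverse are computable, so the notions of Section \ref{sec:comp} are unaffected. In these \emph{bounded coordinates}, all solution sets lie in the cube $Y:=[-1,1]^m$. Let $\mathcal K(Y)$ be the compact space of closed subsets of $Y$ with the Hausdorff metric, where $\emptyset$ is included as an isolated point.

\begin{definition}
For $M\ge1$ and $k\ge0$, the \emph{limit families} $\cL^M_k\subset\cl X\times\mathcal K(Y)$ are given by $\cL^M_0:=\cl X\times\{Y\}$ and
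\[
\cL^M_{k+1}:=\cL^M_k\cup\cl\Big\{\big(x,\,\cl(F(x)\cap L_1\cap\dots\cap L_M)\big):x\in X,\ L_1,\dots,L_M\in\cL^M_k(x)\Big\}.
\]
Here $\cL^M_k(x):=\{L:(x,L)\in\cL^M_k\}$. A limit family is \emph{obstructed} if it contains a pair $(x,\emptyset)$.
\end{definition}

The limit families are compact and increase with $k$ and $M$. Informally, their members are constraints that perturbations of $x$ impose on the output at $x$. The parameter $M$ is the number of competing perturbations, and $k$ is the number of rounds.

A \emph{closed subproblem} of $F$ is a semialgebraic problem $F'\subset F$ with the same domain $X$ which, in the original coordinates, is closed in $X\times\R^m$ and locally bounded. The last condition means that each $x\in X$ has a neighborhood in $X$ on which the sets $F'(\cdot)$ are uniformly bounded.

\begin{theorem}\label{thm:geometry}
Let $F\subset\R^d\times\R^m$ be a semialgebraic problem.
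\begin{enumerate}[label=(\roman*)]
\item $F$ has type (A) if and only if no limit family is obstructed.
\item $F$ has type (C) if and only if $\cL^1_{d+1}$ is obstructed, and this holds if and only if $F$ has no closed subproblem.
\item Given a formula for $F$, one can decide whether $F$ has type (C).
\end{enumerate}
\end{theorem}

\begin{remark}
Type (C) need not be visible along a single convergent sequence, which is the tool used in \cite{BFK}. On $X=\{(a,b):0\le b\le a\}$, let
\[
F(0,0):=\{0\}\cup[2,\infty),\qquad F(a,b):=\{b/a\}\cup\{y:by=2a\}\quad\text{for }a>0.
\]
Every convergent sequence in $X$ has a subsequence along which suitable solutions converge to a solution at the limit. Indeed, if the inputs tend to the origin and $b/a\to\theta$, one takes $b/a$ for $\theta=0$ and $2a/b$ otherwise. However, near the origin a locally bounded subproblem must select $b/a$ on every ray of sufficiently small positive slope, so it is not closed. Thus $F$ has type (C).
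\end{remark}

\subsection{Convex Problems and Matrix Computations}

\begin{theorem}\label{thm:convex}
Let $F$ be a semialgebraic problem whose solution sets are all convex or all finite. Then type (A), Banach-Mazur computability, and Borel-Turing computability are equivalent for $F$. Moreover, the type of $F$ can be computed from a formula for $F$.
\end{theorem}

This covers least squares, linear and semidefinite programming, and basis pursuit on arbitrary semialgebraic input domains.

\begin{corollary}\label{cor:matrices}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A semialgebraic function is Borel-Turing computable if it is continuous on its domain, and has type (C) otherwise.
\item A semialgebraic problem that is closed in $X\times\R^m$ has type (C) if and only if $\dist(0,F(x))$ is not locally bounded on $X$. In particular, finding some minimizer of $\|Ay-b\|_2$ on a semialgebraic set of pairs $(A,b)$ has type (C) if and only if $\|A^\dagger b\|_2$ is not locally bounded on that set.
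\item For $n\ge2$, finding a singular value decomposition, a QR decomposition, or a pivoted LU decomposition of an arbitrary $n\times n$ matrix has type (B). The last means $PA=LU$, where $P$ is a permutation matrix, $U$ is upper triangular, and $L$ is unit lower triangular with entries of modulus at most one.
\end{enumerate}
\end{corollary}

Thus some oracle supplies all three decompositions for every computable sequence of $n\times n$ matrices and still does not supply the pseudoinverses.

\begin{remark}
Part (i) also corrects two statements on restricted domains in \cite{BFK}. On matrices of any fixed rank, the pseudoinverse is continuous and therefore computable, compare \cite{ZB}. On $2\times2$ matrices whose non-zero entries exceed $1/2$ in modulus it has type (C), as the matrices $\left(\begin{smallmatrix}1&1\\1&1+t\end{smallmatrix}\right)$ with $t\downarrow0$ show.
\end{remark}

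\section*{Appendix}

\subsection*{Proof of Theorems \ref{thm:main} and \ref{thm:geometry}}

We work in bounded coordinates. A \emph{box} is a product of open intervals, possibly empty. A set is \emph{$\R$-semialgebraic} if real coefficients are allowed in its description. We freely use Tarski's theorem: first-order statements about semialgebraic sets are decidable and have the same truth value in all real closed fields. In particular, algebraic points are dense in every semialgebraic set and can be found by search. We also use the following published results.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Triangulation and Hardt triviality} \cite[Theorems 9.2.1 and 9.3.2]{BCR}. Let finitely many semialgebraic sets $H\subset X\times\R^s$ be given. Then $X$ has a finite partition into connected semialgebraic \emph{strata} $S$ with two properties. Every point of $X\cap(\cl S\setminus S)$ lies in a stratum of smaller dimension. The part of each $H$ over $S$ is the image of a product $S\times T$ under a semialgebraic homeomorphism that commutes with the projections to $S$. These data exist over the real algebraic numbers and can therefore be found by search.
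\item \emph{Hausdorff limits} \cite{Broecker,LS}. The closure, in the Hausdorff metric, of an $\R$-semialgebraic family of non-empty compact subsets of a cube is again an $\R$-semialgebraic family.
\item \emph{Real closed valued fields} \cite{CD}. The theory of real closed fields with a proper convex subring is complete, and hence decidable. Such a subring is a valuation ring with a real closed residue field. We denote the residue map by $\res$. It is defined on all points with coordinates in $[-1,1]$.
\item \emph{Sampling} \cite{VC}, \cite[Chapter 5]{vdD}. A semialgebraic family of sets and its dual family have finite VC dimension. From $D$ and a rational $\eta>0$ one can compute a power of two $N$ with the following property. For each finite set system of VC dimension at most $D$ and each probability measure on its ground set, some list of $N$ points has an empirical measure that differs from the given measure by at most $\eta$ on every set of the system.
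\end{enumerate}
The VC dimensions in (F4) are computable, since shattering a given number of points is a first-order property.

\subsubsection*{Preliminaries}

\begin{lemma}\label{lem:halting}
Continuous semialgebraic functions are Borel-Turing computable. For every semialgebraic problem $F$, the halting problem solves $F$, and each computable input has a computable solution.
\end{lemma}

\begin{proof}
Let $g$ be continuous and semialgebraic on $S$. Given $x\in S$, read smaller and smaller rational boxes $Q\ni x$. Search for a rational box of the desired diameter that contains $g(S\cap Q)$. This inclusion is decidable, and the search ends by continuity.

The problem $F$ has a semialgebraic selection $g$, which is continuous on each piece of a finite semialgebraic partition of $X$. For a computable sequence of inputs, the halting problem decides the signs of the polynomials that define the pieces. For one computable input, the correct piece can be built into the program.
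\end{proof}

A \emph{semialgebraic family of pairs} has the form $\{(\xi(u),L(u)):u\in U\}$, where $U$, $\xi$, and $\{(u,y):y\in L(u)\}$ are semialgebraic. The same formulas define a family over every real closed field.

\begin{lemma}\label{lem:families}
Each $\cL^M_k$ is a semialgebraic family of pairs, and formulas for it can be computed from $F$, $M$, and $k$. Moreover, let $K$ be a real closed field with a proper convex subring. If $(x,L)$ belongs to $\cL^M_k$ over $K$, then $(\res x,\res L)$ belongs to $\cL^M_k$ over the residue field.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be a semialgebraic family of pairs in $\cl X\times\mathcal K(Y)$. Apply (F2) to the sets $\{x\}\times L$, treating the pairs $(x,\emptyset)$ separately. Then $\cl\mathcal G$ is a family $\mathcal G_c$ defined with a tuple $c$ of real constants. Call a tuple $c'$ admissible if $\mathcal G_{c'}$ consists of limits of members of $\mathcal G$. This is a first-order condition over $\Q$. So is the condition that $c'$ be admissible and that $\mathcal G_{c'}$ contain $\mathcal G_{c''}$ for every admissible $c''$. Since $c$ satisfies it, so does an algebraic tuple, and this tuple defines $\cl\mathcal G$. By induction, $\cL^M_k$ is semialgebraic.

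For any semialgebraic family of pairs, stability under $\res$ is one sentence about real closed fields with a proper convex subring. By (F3) it may be tested in a non-principal ultrapower $\R^\N/\mathcal U$ with its ring of finite elements. There a member of the family is given by a sequence of real members, and its residue is their limit along $\mathcal U$ in $\cl X\times\mathcal K(Y)$. Hence the sentence holds if and only if the family is closed. This proves the last assertion.

It also shows that closedness is decidable. We can therefore find $\cl\mathcal G$ by searching for a closed semialgebraic family that contains $\mathcal G$ as a dense subset.
\end{proof}

\subsubsection*{Lower Bounds}

\begin{lemma}\label{lem:lower}
Suppose that $\cL^M_r$ is obstructed. Then there is a computable sequence in $X$ such that every oracle computing a sequence of solutions has PA degree if $M\ge2$, and computes the halting problem if $M=1$.
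\end{lemma}

\begin{proof}
A \emph{position of depth $k$} is a tuple $(x,L_1,\dots,L_M)$ with $x\in X$ and $L_i\in\cL^M_k(x)$. Its \emph{target} is $F(x)\cap L_1\cap\dots\cap L_M$. In depth zero the target is $F(x)$. Since $\emptyset$ is isolated in $\mathcal K(Y)$, some position of depth $r$ has empty target. By Lemma \ref{lem:families}, we may choose this initial position with algebraic parameters.

Given a position of depth $k\ge1$, an index $i$, and $t\in\N$, there is a position of depth $k-1$ whose point $x'$ and target $G'$ satisfy
\begin{equation}\label{eq:move}
\|x'-x\|<2^{-t}\qquad\text{and}\qquad G'\subset\{y:\dist(y,L_i)<2^{-t}\},
\end{equation}
where $\dist(y,\emptyset)=\infty$. This is trivial if $L_i=Y$. Otherwise $(x,L_i)$ is by definition a limit of pairs $(x',\cl G')$ that come from positions of depth $k-1$. If the old position has algebraic parameters, a new one with algebraic parameters can be found effectively.

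\emph{The input sequence.} For $e=(a_1,\dots,a_r)\in\N^r$, start in the initial position and simulate $\varphi_{a_1}(a_1),\dots,\varphi_{a_r}(a_r)$ one after another. Suppose that the $j$-th simulation halts with a value $i\in\{1,\dots,M\}$ when the total elapsed time is $t$. We then say that \emph{event $j$} occurs at time $t$ with label $i$, and we move to a new position as in \eqref{eq:move}. If a simulation diverges or gives another value, no further event occurs. Let $x_e\in X$ be the point of the last position reached. Events occur at distinct times, so the moves after time $t$ have total length at most $2^{-t}$. Thus $(x_e)_{e\in\N^r}$ is computable.

\emph{Predictions.} Let $(y_e)$ be a $Z$-computable sequence of solutions. Suppose that $j<r$ events have occurred for $e$ and have led to $(x,L_1,\dots,L_M)$. Using $Z$, search for a pair $(i,T)$ with $\dist(y_e,L_i)>2^{-T}$, and let $p(e,j)$ be the first pair found. Call event $j+1$ \emph{late} if $p(e,j)=(i,T)$ is defined and the event occurs with label $i$ at a time greater than $T$. Lateness is semi-decidable relative to $Z$.

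If the first $j$ events are late, then $y_e$ lies outside the target reached after them. This is clear for $j=0$ and follows from \eqref{eq:move} for $j\ge1$. There are two consequences.
\begin{enumerate}[label=(\alph*)]
\item No $e$ has $r$ late events, because the last target would be $F(x_e)$.
\item If $e$ has exactly $j<r$ events and all are late, then $p(e,j)$ is defined. Indeed, $y_e\in F(x_e)$ must lie outside one of the closed sets $L_i$.
\end{enumerate}

\emph{The reduction.} Consider the following statement for $0\le j\le r$: for all $a_{j+1},\dots,a_r$ there are $a_1,\dots,a_j$ such that the first $j$ events of $e$ occur and are late. It holds for $j=0$ and fails for $j=r$ by (a). Choose $j$ such that it holds for $j$ and fails for $j+1$. Fix $a_{j+2},\dots,a_r$ witnessing the failure.

Given $a\in\N$, put $a_{j+1}:=a$ and use $Z$ to find $a_1,\dots,a_j$ that make the first $j$ events late. Then wait until either event $j+1$ occurs or $p(e,j)=(i,T)$ is found. One of these happens by (b). In the second case, continue the simulation up to time $T$. If event $j+1$ has not occurred by then, it cannot occur with label $i$, because it would be late.

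For each $a$, we have thus either learned that $\varphi_a(a)$ has a specific value in $\{1,\dots,M\}$, or found $i\in\{1,\dots,M\}$ that is not its value. For $M=1$ this decides the set $\{a:\varphi_a(a)=1\}$, which is equivalent to the halting problem. For $M\ge2$ it yields a function $h:\N\to\{1,\dots,M\}$ with $h(a)\ne\varphi_a(a)$, so $Z$ has PA degree.
\end{proof}

\subsubsection*{Closed Subproblems}

In bounded coordinates, $F$ has a closed subproblem if and only if there is a compact semialgebraic set $E\subset\cl X\times Y$ with
\begin{equation}\label{eq:E}
\emptyset\ne E(x)\subset F(x)\qquad\text{for all }x\in X.
\end{equation}
Indeed, taking the closure of a closed subproblem adds no points over $X$. Conversely, the fibers in \eqref{eq:E} avoid the boundary of $Y$. By compactness, the part of $E$ over $X$ is then locally bounded in the original coordinates.

\begin{lemma}\label{lem:closed}
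If $\cL^1_{d+1}$ is not obstructed, then $F$ has a closed subproblem. If $F$ has a closed subproblem, then every oracle of PA degree solves $F$.
\end{lemma}

\begin{proof}
We begin with the second claim. For a computable sequence $(x_n)$ in $X$, the sequences $(y_n)\in Y^\N$ with $(x_n,y_n)\in E$ form a non-empty effectively closed set. Binary expansions turn it into the set of paths of an infinite computable binary tree. An oracle of PA degree computes such a path.

For the first claim, put $W:=(X\times Y)\setminus F$. Let $\alpha$ be an ultrafilter of semialgebraic subsets of $X$. We show that there are $C\in\alpha$ and a semialgebraic map $g:C\to Y$ such that the closure of the graph of $g$ misses $W$. By compactness of the space of ultrafilters, finitely many such sets $C$ cover $X$. The union of the corresponding closures then satisfies \eqref{eq:E}.

\emph{Choice of $g$.} Let $x_0$ be a point over a real closed field that lies in all members of $\alpha$, and let $K_0$ be the real closure of $\Q(x_0)$. Its transcendence degree is at most $d$, so its proper convex subrings form a chain of length $r\le d$. Let $K_1,\dots,K_r$ be their residue fields, beginning with the largest subring. Each $K_{j+1}$ is the residue field of a proper convex subring of $K_j$. Let $x_j\in K_j^d$ be the successive residues of $x_0$. Define subsets of $K_j^m$ by $G_0:=F(x_0)$ and
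\[
G_{j+1}:=\begin{cases}F(x_{j+1})\cap\res G_j&\text{if }x_{j+1}\in X,\\ \res G_j&\text{otherwise,}\end{cases}
\]
where $F$ and $X$ are interpreted over the appropriate field.

We claim that $(x_j,\cl G_j)$ belongs to $\cL^1_{j+1}$ over $K_j$. This is clear for $j=0$. For $j<r$, each point of $\cl G_j$ has the same residue as some point of $G_j$, so $\res G_j=\res\cl G_j$. By Lemma \ref{lem:families}, the pair $(x_{j+1},\res G_j)$ belongs to $\cL^1_{j+1}$ over $K_{j+1}$. The definition of $\cL^1_{j+2}$, transferred to $K_{j+1}$, completes the induction.

Since $\cL^1_{d+1}$ is not obstructed, $G_r$ is non-empty. Choose $y_r\in G_r$ and lift it successively to points $y_j\in G_j$ with $\res y_j=y_{j+1}$. By construction,
\begin{equation}\label{eq:notW}
(x_j,y_j)\notin W\qquad\text{for }j=0,\dots,r.
\end{equation}
The coordinates of $y_0$ are algebraic over $\Q(x_0)$. Hence $y_0=g(x_0)$ for a semialgebraic map $g:X\to Y$.

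\emph{Choice of $C$.} Suppose that the closure of the graph of $g|_C$ meets $W$ for every $C\in\alpha$. By the compactness theorem, over some real closed field $K'$ there is a point $(x',y')\in W$ in all these closures. By compactness again, over a real closed extension $K''$ of $K'$ there is a point $x''$ in all members of $\alpha$ such that
\[
\|(x'',g(x''))-(x',y')\|<\eta\qquad\text{for every positive }\eta\in K'.
\]
Embed $K_0$ in $K''$ by $x_0\mapsto x''$, and let $V$ be the convex hull of $K'$ in $K''$. Then $V\cap K_0$ is a convex subring of $K_0$, so its residue field is $K_j$ for some $j\in\{0,\dots,r\}$. Both $K_j$ and $K'$ embed in the residue field of $V$ as ordered fields. The points $(x_j,y_j)$ and $(x',y')$ have the same image there. Since $W$ is defined by sign conditions, $(x_j,y_j)\in W$. This contradicts \eqref{eq:notW}.
\end{proof}

\subsubsection*{Las Vegas Algorithms}

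It remains to treat problems without any obstruction. The first lemma allows us to pass from finite sets of candidate outputs to all outputs in an open set.

\begin{lemma}\label{lem:uniform}
Let $x\in X$, let $M\ge2$, and let $O\subset\R^m$ be a finite union of boxes. Suppose that every finite subset of $F(x)\cap O$ is disjoint from some intersection of $M-1$ members of $\cL^M_k(x)$. Then some member of $\cL^M_{k+m+1}(x)$ is disjoint from $O$.
\end{lemma}

\begin{proof}
Let $L\in\cL^M_j(x)$ with $j\ge k$, and put $S:=F(x)\cap L\cap O$. We construct $L'\in\cL^M_{j+1}(x)$ such that $L'\cap O$ is empty or has dimension less than $\dim S$. Starting with $L=Y$ and applying this $m+1$ times proves the lemma.

Choose increasing finite sets $P_n\subset S$ with dense union, taking $P_n=S$ if $S$ is finite. Let $\Lambda_n$ be an intersection of $M-1$ members of $\cL^M_k(x)$ that misses $P_n$. After passing to a subsequence, the sets $\cl(F(x)\cap L\cap\Lambda_n)$ converge to some $L'\in\cL^M_{j+1}(x)$. Since $O$ is open, each point of $L'\cap O$ is a limit of points $z_n\in S\cap\Lambda_n$. If $S$ is finite, this gives $L'\cap O=\emptyset$.

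Let $s:=\dim S\ge1$ and suppose that $\dim(L'\cap O)\ge s$. The set $L'$ is $\R$-semialgebraic by Lemma \ref{lem:families}. Since $L'\cap O\subset\cl S$ and $\dim(\cl S\setminus S)<s$, the set $L'\cap S$ has dimension $s$. By triangulation, it contains a set $C$ that is open in $S$ and $\R$-semialgebraically homeomorphic to $(0,1)^s$.

Let $A_n\subset(0,1)^s$ be the image of $C\cap\Lambda_n$. The points $z_n$ and the sets $P_n$ show that every non-empty box in $(0,1)^s$ meets both $A_n$ and its complement for all large $n$. It therefore meets the boundary of $A_n$.

The sets $A_n$ belong to one $\R$-semialgebraic family. Thus their boundaries lie in the zero sets of non-zero polynomials of uniformly bounded degree. Normalize the coefficient vectors of these polynomials and pass to a convergent subsequence. The limit is a non-zero polynomial with a zero in the closure of every non-empty box in $(0,1)^s$. This is impossible.
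\end{proof}

Fix the point $\bot:=(2,\dots,2)\notin Y$, which will mark discarded candidates. The next lemma turns a list of approximate outputs into a longer list of exact ones, at a small loss. It is essential that $k'$ and $N$ depend neither on $x$ nor on the list.

\begin{lemma}\label{lem:sample}
From $k\ge1$ and a rational $\eta>0$ one can compute $k'\ge k$ and a power of two $N$ with the following property. Let $x\in X$, let $\gamma\ge0$, and let $B_1,\dots,B_n$ be boxes. Suppose that every member of $\cL^{k'}_{k'}(x)$ misses at most a fraction $\gamma$ of these boxes. Then there is a list of points
\[
y_{il}\in(F(x)\cap B_i)\cup\{\bot\},\qquad 1\le i\le n,\quad 1\le l\le N,
\]
such that every member of $\cL^k_k(x)$ omits at most a fraction $\gamma+\eta$ of the list.
\end{lemma}

\begin{proof}
Let $D$ bound the VC dimension of the family of sets occurring in $\cL^k_k$ and that of its dual. Choose $N$ by (F4) for the accuracy $\eta/3$, and put $k':=\max\{k+m+1,N+1\}$.

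For a finite set $P\subset F(x)$, consider the following zero-sum game. The first player chooses $y_i\in(P\cap B_i)\cup\{\bot\}$ for each $i$, and the second chooses $L\in\cL^k_k(x)$. The first player loses the fraction of indices $i$ with $y_i\notin L$. Only the trace of $L$ on $P$ matters, so the game is finite.

Suppose that its value is at most $\gamma+2\eta/3$ for some $P$. Take an optimal mixed strategy of the first player, and replace each of its $n$ marginal distributions by a list of $N$ points using (F4). These lists have the required property.

Otherwise, the minimax theorem gives for every $P$ a distribution $\nu$ on sets $L$ that forces an expected loss greater than $\gamma+2\eta/3$. Apply (F4) to $\nu$ and the dual set system, and let $\Lambda_P$ be the intersection of the resulting $N$ sets. Every $y\in P\cap\Lambda_P$ satisfies $\nu\{L:y\notin L\}\le\eta/3$. Hence
\[
I_P:=\{i:P\cap\Lambda_P\cap B_i=\emptyset\}
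\]
has more than $\gamma n$ elements, since otherwise the first player could keep the expected loss at most $\gamma+\eta/3$.

There are finitely many possibilities for $I_P$, and the finite subsets of $F(x)$ are directed by inclusion. Thus there is one set $I$ such that every finite subset of $F(x)$ lies in some $P$ with $I_P=I$. Lemma \ref{lem:uniform} now applies with $M=k'$ and $O=\bigcup_{i\in I}B_i$. It gives a member of $\cL^{k'}_{k'}(x)$ that misses more than $\gamma n$ boxes, contrary to the hypothesis.
\end{proof}

\begin{lemma}\label{lem:vegas}
If no limit family is obstructed, then $F$ has type (A).
\end{lemma}

\begin{proof}
\emph{Parameters.} Given $\delta>0$, put $\eta:=\delta/(d+1)$ and $k_{d+1}:=1$. For $j=d,\dots,0$, let $k_j$ and $N_j$ be the numbers supplied by Lemma \ref{lem:sample} for $k=k_{j+1}$ and $\eta$. Write
\[
\cM_j:=\cL^{k_j}_{k_j}\qquad\text{and}\qquad \Sigma_j:=\{1,\dots,N_0\}\times\dots\times\{1,\dots,N_j\},
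\]
where $\Sigma_{-1}$ consists of the empty word.

A list of boxes $(B_\sigma)_{\sigma\in\Sigma_j}$ is \emph{safe at $x$} if every member of $\cM_{j+1}(x)$ misses at most a fraction $(j+1)\eta$ of it. For $j=-1$, a box containing $Y$ is safe everywhere, because $\cM_0$ is not obstructed.

For $0\le j\le d$, let $H_j(x)$ be the set of lists $(y_\sigma)_{\sigma\in\Sigma_j}$ in $F(x)\cup\{\bot\}$ of which every member of $\cM_{j+1}(x)$ omits at most a fraction $(j+1)\eta$. The relation $H_j$ is semialgebraic. We need two observations.
\begin{enumerate}[label=(\arabic*)]
\item If $(B_\sigma)_{\sigma\in\Sigma_{j-1}}$ is safe at $x$, then there is $y\in H_j(x)$ with $y_{\sigma l}\in B_\sigma\cup\{\bot\}$ for all $\sigma$ and $l$. This is Lemma \ref{lem:sample}.
\item If $y\in H_j(x)$ and $y_\sigma\in B_\sigma$ whenever $y_\sigma\ne\bot$, then $(B_\sigma)$ is safe on a neighborhood of $x$ in $X$. Otherwise there would be pairs $(x_n,L_n)\in\cM_{j+1}$ with $x_n\to x$ such that all $L_n$ miss the same, too large, set of boxes. A limit of the $L_n$ belongs to $\cM_{j+1}(x)$ and misses these open boxes as well. This contradicts $y\in H_j(x)$.
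\end{enumerate}

Apply (F1) to $H_0,\dots,H_d$. Fixing an algebraic point in the fiber of a trivialization gives a continuous semialgebraic section of $H_j$ over a stratum. We call these sections \emph{basic}. They can be enumerated, and their values are dense in each $H_j(x)$. Since strata are connected, each component $g_\sigma$ of a basic section is either identically $\bot$ or a selection of $F$.

\emph{The algorithm.} From the representation of the input $x$, compute decreasing rational boxes $Q_t\ni x$ with diameters tending to zero. A \emph{configuration of level $j$ at time $t$} consists of a stratum $S$, a basic section $g$ of $H_j$ over $S$, and rational boxes $(B_\sigma)_{\sigma\in\Sigma_j}$ such that
\begin{enumerate}[label=(\alph*)]
\item $Q_t$ meets $S$ and no other stratum of dimension at most $\dim S$;
\item $B_\sigma=\emptyset$ if $g_\sigma\equiv\bot$, and $g_\sigma(S\cap Q_t)\subset B_\sigma$ otherwise;
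\item $(B_\sigma)$ is safe at every point of $X\cap Q_t$.
\end{enumerate}
These conditions are decidable. Begin at level $-1$ with a box containing $Y$ and a formal stratum of dimension $-1$. In round $n$, search for a configuration at a later time, with boxes of diameter at most $2^{-n}$, of one of the following kinds.
\begin{itemize}
\item It has the same $j$, $S$, and $g$ as the current configuration, and the closure of each new $B_\sigma$ lies in the old $B_\sigma$.
\item It has level $j+1$ and a stratum of larger dimension, and the closure of each new $B_{\sigma l}$ lies in the old $B_\sigma$.
\end{itemize}
In particular, we always have $j\le\dim S\le d$.

\emph{Every search ends.} Let $S^*$ be the stratum containing $x$. By (F1), it satisfies (a) for all large $t$. Condition (a) for the current configuration shows that either $S^*=S$ or $\dim S^*>\dim S$.

In the first case, choose small boxes around those points $g_\sigma(x)$ that differ from $\bot$. By continuity and (2), they form a configuration of the first kind for large $t$. In the second case, the current list is safe at $x$. By (1) and density, there is a basic section $g'$ of $H_{j+1}$ over $S^*$ with $g'_{\sigma l}(x)\in B_\sigma\cup\{\bot\}$. Small boxes around its values give a configuration of the second kind in the same way.

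\emph{Correctness.} The data $j$, $S$, and $g$ are eventually constant. Then $Q_t$ meets $S$ for arbitrarily large $t$, so $x\in\cl S$. Together with (a) and (F1), this gives $x\in S$. Consequently each non-empty box $B_\sigma$ shrinks to the solution $g_\sigma(x)\in F(x)$. Since $Y\in\cM_{j+1}(x)$ omits $\bot$, the fraction of empty boxes is at most $(j+1)\eta\le\delta$.

The seed is an element of $\Sigma_d$, whose size is a power of two. In each round the machine prints the center of the box indexed by the appropriate initial segment of the seed. It raises the flag if this box is empty. The searches do not depend on the seed, and an empty box has only empty successors. Hence $F$ is Las Vegas solvable.

Finally, let $(x_n)$ be a computable sequence in $X$. Run the machine on $x_n$ with $\delta=2^{-n}$, reading the seed from the first bits of an oracle. The sets of oracles that cause a flag are uniformly effectively open and have summable measures. A Martin-L\"of random oracle therefore causes a flag for only finitely many $n$. For these indices, computable solutions exist by Lemma \ref{lem:halting} and can be built into the program.
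\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:geometry}]
The three types exclude each other by the facts on PA degrees recalled in Section \ref{sec:comp}. There are three cases.
\begin{itemize}
\item If no limit family is obstructed, then $F$ has type (A) by Lemma \ref{lem:vegas}.
\item If $\cL^1_{d+1}$ is obstructed, then $F$ has type (C) by Lemmas \ref{lem:halting} and \ref{lem:lower}.
\item In the remaining case, $F$ has a closed subproblem and is solved by every oracle of PA degree, by Lemma \ref{lem:closed}. Some limit family is obstructed, so Lemma \ref{lem:lower} gives the converse. Thus $F$ has type (B).
\end{itemize}
In the last two cases, Lemma \ref{lem:lower} supplies the single hard input sequence.

By Lemma \ref{lem:closed}, a problem with a closed subproblem is solved by an oracle that does not compute the halting problem, so it does not have type (C). The same lemma gives a closed subproblem whenever $\cL^1_{d+1}$ is not obstructed. Finally, obstruction of $\cL^1_{d+1}$ is decidable by Lemma \ref{lem:families}.
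\end{proof}

\subsection*{Proof of Theorem \ref{thm:convex}}

\begin{proof}
In the convex case, put $M:=m+2$. In the finite case, the numbers $|F(x)|$ are uniformly bounded, and we compute $M$ with $|F(x)|\le M-1$ for all $x$. We claim that the following holds for all $k$, all $x\in X$, and all boxes $B$:
\begin{quote}
$(*)$ If every member of $\cL^M_{k+m+1}(x)$ meets $B$, then some point of $F(x)\cap B$ lies in all members of $\cL^M_k(x)$.
\end{quote}
Suppose that there is no such point. By Lemma \ref{lem:uniform}, it suffices to show that each finite set $P\subset F(x)\cap B$ is disjoint from an intersection of $M-1$ members of $\cL^M_k(x)$. In the finite case, take for each point of $P$ a member that omits it.

In the convex case, return to the original output coordinates. The part of $B$ in the open cube becomes a box. The part of each $L\in\cL^M_k(x)$ in the open cube becomes a closed convex subset of $\R^m$, because intersections, closures, and limits preserve convexity. The convex hull of $P$ is a compact subset of $F(x)\cap B$, and it contains no point common to all these sets $L$. By Helly's theorem, $m+1$ of them already have no common point in it. This proves $(*)$.

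Put $\cM_j:=\cL^M_{(d+1-j)(m+1)}$ for $0\le j\le d+1$. If $\cM_0$ is not obstructed, run the algorithm of Lemma \ref{lem:vegas} with these families, with $\eta=0$, and with all $N_j=1$. Observation (1) now follows from $(*)$, and the rest of the correctness proof is unchanged. The algorithm has no seed and raises no flag, so $F$ is Borel-Turing computable. It is then also Banach-Mazur computable and has type (A).

If $\cM_0$ is obstructed, then $F$ has type (B) or (C) and is not Banach-Mazur computable. Obstruction of $\cM_0$ and of $\cL^1_{d+1}$ is decidable, so the type can be computed.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:matrices}}

\begin{proof}
(i) The only possible subproblem of a function is its graph. The graph is closed and locally bounded if and only if the function is continuous. Now apply Theorem \ref{thm:geometry} and Lemma \ref{lem:halting}.

(ii) If a closed subproblem exists, then $\dist(0,F(x))$ is locally bounded. Conversely, assume local boundedness and choose a semialgebraic selection $g$ with $\|g(x)\|=\dist(0,F(x))$. The closure of its graph in $X\times\R^m$ is a closed subproblem. For least squares, the solutions are described by the normal equations $A^HAy=A^Hb$, and $A^\dagger b$ is the solution of least Euclidean norm.

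(iii) The three problems are closed and locally bounded, so they do not have type (C). Consider $A=tvv^T$ with $t\downarrow0$ and $v\in\{e_1,e_1+e_2\}$. In every singular value decomposition with decreasing singular values, the first left singular vector is a multiple of $v$. The same holds for the first column of $Q$ in a QR decomposition, and for the first column of $P^TL$ in a pivoted LU decomposition.

In each case this column has Euclidean norm at least one. Hence the two choices of $v$ give disjoint members of $\cL^2_1(0)$, and $\cL^2_2$ is obstructed. By Theorem \ref{thm:geometry}, the problems have type (B).
\end{proof}

\end{document}
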